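\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Outlier-Robust Regression Is NP-Hard\\ Even When It Is Statistically Easy}
\author{Claude}
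\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that linear regression with any constant fraction of adversarial corruptions is NP-hard under randomized reductions, on instances that pose no statistical difficulty. The clean labels are exactly linear, only labels are corrupted, and the distribution of the examples is known and anti-concentrated. Least trimmed squares recovers the true function on these instances from $O(d)$ samples, even if a quarter of them are corrupted. Under the randomized Exponential Time Hypothesis, the hardness persists at corruption rate $d^{-c/\log\log d}$.

It follows that no efficiently computable equivariant regression estimator has a constant breakdown point unless $\NP=\RP$. It also follows that the corruption rate tolerated by the algorithm of Klivans, Kothari and Meka has to decay with the hypercontractivity constant, even where the statistical threshold does not.

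The proof amplifies the gap in the sparsest vector problem while keeping the sparse vector \emph{unique}. The same construction shows that the unique shortest vector problem in the Euclidean norm is NP-hard for every constant gap. It also shows that decoding lattices and binary codes is NP-hard at every constant fraction of the minimum distance.
\end{abstract}

\section{Introduction}

Regression estimators that survive a constant fraction of arbitrary outliers have been known since the 1980s. Least median of squares and least trimmed squares \cite{Rou84,RL87} need only that the examples do not crowd around a hyperplane. The known ways of computing them take time exponential in the dimension.

Klivans, Kothari and Meka \cite{KKM18} obtained a polynomial-time algorithm from a sum-of-squares (SoS) relaxation of least trimmed squares. They assume that the examples are certifiably hypercontractive, and they justify making an assumption by an example in which the regression function is not identifiable. This leaves a basic question. Once the regression function \emph{is} identifiable, can it be found efficiently?

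We show that it cannot, unless $\NP=\RP$. Earlier NP-hardness results concern the optimization of particular objectives on arbitrary data, and do not promise that there is a well-determined function to recover. Earlier lower bounds for well-posed robust estimation problems apply to restricted classes of algorithms, or rest on stronger conjectures.

\subsection{Outlier-Robust Regression}

For a distribution $\cD$ on $\R^d\times\R$, write $\err_\cD(\ell)=\E(\ip{\ell,x}-y)^2$ and $\opt(\cD)=\min_\ell\err_\cD(\ell)$. Let $D$ be the marginal on $x$, and put $\|u\|_D^2=\E\ip{u,x}^2$. As in \cite{KKM18}, an \emph{$\eta$-corrupted training set} is an i.i.d.\ sample from $\cD$ in which an adversary has replaced at most an $\eta$ fraction of the points.

\begin{definition}[Regular distributions]\label{def:regular}
A distribution $D$ on $\R^d$ with invertible second moment matrix is \emph{$(K,\delta)$-regular} if the following hold for all $u\in\R^d$.
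\begin{enumerate}
\item (Anti-concentration) $\Pr\big[|\ip{u,x}|<\|u\|_D/K\big]\le\delta$.
\item (Certifiable hypercontractivity) $\E\ip{u,x}^4\le K^2\|u\|_D^4$, and the difference of the two sides is a sum of squares of polynomials in $u$.
\item (Boundedness) $|\ip{u,x}|\le Kd\,\|u\|_D$ almost surely.
\end{enumerate}
\end{definition}

The first condition is the usual small-ball assumption \cite{KM15}. For $\delta\le1/10$ and exactly linear labels, it allows exact recovery at $\eta=1/4$, whatever the value of $K$ (Lemma~\ref{lem:ident}). The other two conditions put us in the setting of \cite{KKM18}, whose algorithm handles $\eta<c/K^2$.

We ask very little of the learner.

\begin{definition}[Robust learner]\label{def:learner}
An \emph{efficient $\eta$-robust learner} for a family of distributions is a randomized algorithm with the following guarantee. Let $D$ be in the family, and let $y=\ip{\ell^*,x}$ for a rational vector $\ell^*$ with $\E y^2\le1$. The algorithm receives a program that samples from $D$, a bound on the bit complexity of $\ell^*$, and an $\eta$-corrupted training set of the size it requests. It runs in time polynomial in $d$, this bound and the size of the program. With probability at least $2/3$ it outputs $\ell\in\R^d$ with $\err_\cD(\ell)\le1/100$.
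\end{definition}

\subsection{Statement of Results}

\begin{theorem}\label{thm:main}
Fix any constants $\eta,\delta,\alpha\in(0,1)$.
\begin{enumerate}
\item Unless $\NP=\RP$, there is no efficient $\eta$-robust learner for $(d^\alpha,\delta)$-regular distributions.
\item Under the randomized Exponential Time Hypothesis (ETH), the same is true with $d^{-c/\log\log d}$ in place of $\eta$, for some $c=c(\alpha)>0$.
\item Under the randomized ETH, there is no efficient $\eta$-robust learner for $(\log^Cd,\delta)$-regular distributions, for some $C=C(\eta,\delta)$.
\end{enumerate}
All three statements hold even if the adversary changes only labels.
\end{theorem}

In terms of $K$, the second part gives hardness at $\eta=K^{-c/\log\log K}$, while \cite{KKM18} gives an algorithm at $\eta=c/K^2$. So the corruption rate that efficient algorithms can tolerate decays almost polynomially in $K$, although the statistical threshold stays constant.

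We note two limits of the theorem. It concerns learners that output a linear function. Also, its instances have $\eta\gg1/K^2$. It therefore does not decide whether hypercontractivity with an absolute constant, but with no certificate, suffices for efficient regression. That question remains open.

\paragraph{Application to High-Breakdown Estimators.}
Classical robust statistics phrases the problem through equivariance and breakdown points (see Section~\ref{sec:limits} for the definitions). Least median of squares is regression and scale equivariant, and its breakdown point on data in general position tends to $1/2$ as $n/d$ grows \cite{Rou84}. We rule out every efficient substitute.

\begin{corollary}\label{cor:breakdown}
Fix $\eta>0$ and $C\ge1$. Unless $\NP=\RP$, no regression and scale equivariant estimator that is computable in polynomial time has breakdown point greater than $\eta$ on all data sets of $n\ge Cd$ points in general position.
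\end{corollary}

\paragraph{Application to Lattices and Codes.}
Let $\lambda_1$ and $\lambda_2$ be the first two successive minima of a lattice. The $\gamma$-unique shortest vector problem asks for a shortest nonzero vector, given that $\lambda_2\ge\gamma\lambda_1$. Bounded distance decoding with parameter $\beta$ asks for the lattice point closest to a target, given that the distance is at most $\beta\lambda_1$.

\begin{corollary}\label{cor:lattice}
Fix $1\le p<\infty$, $\gamma\ge1$ and $\beta>0$. In the $\ell_p$ norm, the $\gamma$-unique shortest vector problem and bounded distance decoding with parameter $\beta$ are NP-hard under randomized reductions.
\end{corollary}

For $p=2$, the best earlier NP-hardness results that we know of have $\gamma=1+o(1)$ \cite{KS01,AD16,SD16} and $\beta>1/\sqrt2$ \cite{LLM06}. Theorem~\ref{thm:codes} is the analogous statement for binary codes. It covers decoding within half the minimum distance, a case left open in \cite{Var97,DMS03}.

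\subsection{Our Approach}

\paragraph{Part One: Regression and unique sparse vectors.}
Stack the examples into a matrix $A$ and the observed labels into a vector $b$. The corruption $b-A\ell^*$ is a sparse vector in the span $V$ of $b$ and the columns of $A$. Anti-concentration says that every other direction in $V$ is dense. So we need hard subspaces with one sparse direction, in which all other directions are denser by a large factor $G$. Random combinations of rows then give a regression problem with $\eta=O(1/G)$. Ordinary hardness of approximation does not provide this, because it says nothing about the other directions of a satisfiable instance.

\paragraph{Part Two: A small gap from rank.}
Let $U$ be a subspace whose nonzero vectors have at least about $k$ nonzero entries, and whose two-dimensional subspaces occupy at least about $2k$ coordinates. A matrix in $U\otimes U$ of rank at least two then has about $2k^2$ nonzero entries or more. In contrast, $vv^\top$ has about $k^2$ if $v\in U$ is a Boolean vector of weight about $k$. Linear constraints on the matrix can force every rank-one member to come from a satisfying assignment. This idea is due to Austrin and Khot \cite{AK14} over finite fields, and to Bhattiprolu, Guruswami, Lee and Ren \cite{BGLR25} over the reals. We prove a quantitative version and isolate a single solution $v$. The result is a space $W$ of matrices with gap $3/2$.

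\paragraph{Part Three: Amplification that keeps uniqueness.}
The usual way to enlarge a gap is to pass to $W^{\otimes t}$. Here this achieves nothing, since the tensor $vv^\top\otimes\dots\otimes vv^\top\otimes X$ pays for its deviation only once. Our main observation is that such tensors disappear when we keep only the \emph{fully symmetric} members of $W^{\otimes t}$.

A symmetric tensor is a linear functional on polynomials. In variables $\zeta_i$ centered at $v$, the Boolean constraints read $\zeta_i^2=\pm\zeta_i$. So if the functional is nonzero on some nonconstant monomial in the $\zeta_i$, it is nonzero on a monomial of full degree. In other words, a tensor that deviates from $v$ in one slot must deviate in all slots at once. It then pays the factor $3/2$ in each of the $t$ copies of $W$.

\subsection{Related Work}

Bakshi and Prasad \cite{BP21} found the optimal error rates under certifiable hypercontractivity. Certificates are now known to exist for all subgaussian \cite{DHPT24} and all log-concave \cite{Sto26} distributions. For general hypercontractive distributions they exist with a loss polynomial in the dimension \cite{HT26}.

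Lower bounds for robust regression against restricted classes of algorithms appear in \cite{DKS19,ABCS26}. Hardt and Moitra \cite{HM13} base the hardness of robust subspace recovery on the Small-Set Expansion Hypothesis. Hopkins and Li \cite{HL19} reduce to robust mean estimation from a version of that hypothesis in which uniqueness of the solution is assumed. The need for uniqueness is the same obstacle that we face. NP-hardness is known for computing specific robust estimators \cite{Ber06} and for approximately solving overdetermined linear systems \cite{ABSS97,GR09}, in each case without an identifiability promise.

Technically, the closest work is \cite{BGLR25}, which shows that the sparsest vector in a real subspace is NP-hard to approximate within any constant. Like theirs, our space $U$ is a real analogue of the locally dense lattices and codes of \cite{Mic01,DMS03}. Hecht and Safra \cite{HS25} obtain constant-gap hardness for the unique shortest vector problem in $\ell_p$ norms with $p>2$.

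\section{Preliminaries and Notation}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\infty$ for the largest absolute value of an entry of a vector, matrix or tensor. The \emph{weight} of any of these is its number of nonzero entries. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $e_i$ for the standard basis vectors. Coordinates of $\R^m$ include a distinguished index $0$, and for a tensor $T$ we abbreviate $T_{0,\dots,0}$ to $T_0$. The binomial law $\Bin(r,1/2)$ gives mass at most $1/\sqrt r$ to each integer.

We reduce from \textsc{1-in-3-SAT}: given equations $z_a+z_b+z_c=1$ in $k$ variables, find a solution in $\{0,1\}^k$. The problem is NP-hard. Under the randomized ETH it has no randomized algorithm running in time $2^{o(k)}$ \cite{IPZ01}. We always assume that $k$ is large.

\subsection{Standard Tools}

\begin{fact}[Uniform convergence]\label{fact:vc}
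For a class of sets of VC dimension $O(d)$, such as the slabs or the hyperplanes in $\R^d$, a sample of size $O(d/\epsilon^2)$ estimates the probabilities of all the sets within $\epsilon$, with probability $0.99$.
\end{fact}

\begin{fact}[Isolation \cite{MVV87}]\label{fact:isolation}
Give each of at most $m$ elements an independent uniform cost in $\{1,\dots,2m\}$. Any fixed nonempty family of subsets has a unique member of minimum cost with probability at least $1/2$.
\end{fact}

\begin{fact}[Pivot bases]\label{fact:pivot}
Every $r$-dimensional subspace of $\R^I$ has a set $J\subseteq I$ of $r$ pivot coordinates and a basis $(u^j)_{j\in J}$ such that $\|u^j\|_\infty\le1$, $u^j_j=1$, and $u^j$ vanishes on $J\setminus\{j\}$.
\end{fact}

The last fact follows from Cramer's rule, on choosing $J$ to index a largest $r\times r$ minor of any basis.

\section{Robust Identifiability}

We first check that regular distributions are statistically easy. The \emph{least trimmed squares} estimator minimizes the sum of squared residuals over all $\ell$ and all subsets of $\lceil3n/4\rceil$ training points. This is the non-convex program that \cite{KKM18} relax.

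\begin{lemma}\label{lem:ident}
Suppose that the marginal of $\cD$ is $(K,1/10)$-regular. Given a $1/4$-corrupted training set of size $n\ge Cd$, for an absolute constant $C$, the least trimmed squares estimator $\hat\ell$ satisfies $\err_\cD(\hat\ell)\le(1+270K^2)\,\opt(\cD)$ with probability at least $0.9$. In particular, it recovers $\ell^*$ exactly when $y=\ip{\ell^*,x}$.
\end{lemma}

\begin{proof}
Let $\ell^*$ attain $\opt=\opt(\cD)$. By Markov's inequality and Fact~\ref{fact:vc}, the clean sample has two properties with probability at least $0.9$. The squared residuals of $\ell^*$ sum to at most $20n\cdot\opt$. And for every $u$, at most $n/5$ points have $|\ip{u,x_i}|<\|u\|_D/K$.

The estimator may use $\ell^*$ with uncorrupted points, so its objective value is at most $20n\cdot\opt$. The subset it selects contains a set $S$ of at least $n/2$ uncorrupted points. For $u=\hat\ell-\ell^*$ this gives
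\[
0.3\,n\,\|u\|_D^2/K^2\le\sum_{i\in S}\ip{u,x_i}^2\le80n\cdot\opt.
\]
Finally, $\err_\cD(\hat\ell)=\opt+\|u\|_D^2$.
\end{proof}

\section{Reduction}

\subsection{Subspaces with a Unique Sparse Vector}

All our results on regression and lattices come from the following theorem.

\begin{theorem}\label{thm:unique}
There is a randomized algorithm (Algorithm~\ref{alg}) that takes a \textsc{1-in-3-SAT} instance in $k$ variables and an integer $t\ge1$, and outputs an integer basis of a subspace $V\subseteq\R^N$. Here $N=k^{\Theta(t)}$, and the running time is $\poly(N)$. Put $w=(k+1)^{2t}$ and $G=(3/2)^t$. If the instance is satisfiable, then with probability at least $1/\poly(k)$ there is a vector $v^*\in V\cap\{0,1\}^N$ such that:
\begin{enumerate}
\item $v^*_0=1$, the weight of $v^*$ is $w$, and a satisfying assignment can be read off from $v^*$;
\item every $T\in V$ has at least $Gw$ entries of absolute value at least $N^{-4}\|T-T_0v^*\|_\infty$.
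\end{enumerate}
\end{theorem}

We make no attempt to optimize exponents, and set
\[
M=k^{100},\qquad L=2M^{102},\qquad h=100k,\qquad m=kL+1,\qquad N=m^{2t}.
\]
A vector $u\in\R^m$ consists of a coordinate $u_0$ and $k$ groups $(u_{i,a})_{a\in[L]}$. Let $z_i(u)=\sum_{a\le L/2}u_{i,a}$.

\begin{algo}[Construction of the subspace]\label{alg}\leavevmode
\begin{description}
\item[Given:] A \textsc{1-in-3-SAT} instance in $k$ variables, and $t\ge1$.
\item[Operation:]\leavevmode
\begin{enumerate}
\item Draw vectors $r_{i,a}\in\Z^h$ with $\Bin(M^2,1/2)$ entries, and $s\in\Z^h$ with $\Bin(kM^2,1/2)$ entries. Draw uniform costs $c_{i,a}\in[2m]$ and a uniform $c_0\in[2mk]$. All choices are independent.
\item Let $U\subseteq\R^m$ be the solution space of
\begin{align}
\textstyle\sum_a u_{i,a}&=u_0&&\text{for all }i\in[k],\label{eq:group}\\
z_a(u)+z_b(u)+z_c(u)&=u_0&&\text{for each equation of the instance},\label{eq:clause}\\
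\textstyle\sum_{i,a}u_{i,a}r_{i,a}&=u_0s,\label{eq:random}\\
\textstyle\sum_{i,a}u_{i,a}c_{i,a}&=u_0c_0.\label{eq:cost}
\end{align}
\item Let $W$ be the space of symmetric $m\times m$ matrices $X$ whose rows lie in $U$ and which satisfy $X_{jj}=X_{0j}$ for every coordinate $j$.
\item Output the space $V$ of tensors in $W^{\otimes t}\subseteq(\R^m)^{\otimes2t}$ that are symmetric in all $2t$ indices.
\end{enumerate}
\end{description}
\end{algo}

The space $V$ is defined by $\poly(N)$ linear equations with small integer coefficients, so a basis can be computed in time $\poly(N)$.

\subsection{Analysis of the Reduction}

Call $v\in U\cap\{0,1\}^m$ with $v_0=1$ a \emph{Boolean point}. By \eqref{eq:group} and \eqref{eq:clause}, a Boolean point has weight $k+1$, and $z(v)$ is a satisfying assignment. Call $U$ \emph{spread} if, for $r\in\{1,2\}$, every $r$-dimensional subspace $E\subseteq U$ has more than $0.9rk$ coordinates $j$ with $\|P_Ee_j\|\ge m^{-2}$.

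\begin{lemma}[The random system]\label{lem:gadget}
If the instance is satisfiable, then with probability at least $1/(5mk)$ the space $U$ is spread and has exactly one Boolean point.
\end{lemma}

In the next three lemmas we assume this event and call the Boolean point $v$. Define a linear map on matrices by $\Pi X=X-X_{00}vv^\top$, and put $\tau=1/(42m^7)$.

\begin{lemma}[The gap for matrices]\label{lem:base}
Every $X\in W$ has at least $\frac32(k+1)^2$ entries of absolute value at least $\tau\|\Pi X\|_\infty$.
\end{lemma}

\begin{lemma}[Tensoring]\label{lem:tensor}
Every $T\in W^{\otimes t}$ has at least $\big(\frac32(k+1)^2\big)^t$ entries of absolute value at least $\tau^t\|\Pi^{\otimes t}T\|_\infty$.
\end{lemma}

\begin{lemma}[Symmetry spreads every deviation]\label{lem:sym}
Every $T\in V$ satisfies $\|T-T_0v^{\otimes2t}\|_\infty\le16^t\|\Pi^{\otimes t}T\|_\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
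Take $v^*=v^{\otimes2t}$. It lies in $V$ because $vv^\top\in W$. It has weight $w$, and $v_j=v^*_{j,0,\dots,0}$, so the first property holds. The second follows from Lemmas~\ref{lem:tensor} and~\ref{lem:sym}, since $(\tau/16)^t\ge m^{-8t}=N^{-4}$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:gadget}}

\paragraph{The space is spread.}
Write \eqref{eq:random} as $Ru=0$, where $R$ is the $h\times m$ matrix with columns $-s$ and $r_{i,a}$. Its entries are independent integers, and each takes any given value with probability at most $1/M$.

We use Odlyzko's argument \cite{Odl88}. Let $F\subseteq\R^h$ be a fixed subspace of dimension at most $1.8k$, and take a pivot basis $(\phi^p)$ of $F^\perp$. Each $\phi^p$ has norm at most $\sqrt h$. So a column $\rho$ of $R$ within distance $1/(3\sqrt h)$ of $F$ satisfies $|\ip{\phi^p,\rho}|\le1/3$ for all $p$. Once the non-pivot entries of $\rho$ are fixed, this leaves at most one integer value for each pivot entry. Hence
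\begin{equation}\label{eq:odlyzko}
\Pr\big[\mathrm{dist}(\rho,F)\le1/(3\sqrt h)\big]\le M^{-98.2k}.
\end{equation}

Fix $r\in\{1,2\}$. Say that a set $S$ of $\lfloor0.9rk\rfloor$ coordinates is \emph{bad} if $\|Ru\|\le\|u\|/(3h)$ on some $r$-dimensional subspace of $\R^S$. Take a pivot basis of that subspace, with pivot set $J$. Its vectors have norm at most $\sqrt h$. So each of the $r$ columns indexed by $J$ is within $1/(3\sqrt h)$ of the span of the columns indexed by $S\setminus J$. Condition on the latter columns, apply \eqref{eq:odlyzko}, and take a union bound over $S$ and $J$. Since $m\le M^{103}$, a bad set exists with probability at most
\[
(2k)^2\,M^{92.7rk}\,M^{-98.2rk}=o(1).
\]

Suppose now that an $r$-dimensional $E\subseteq U$ violates the definition of spread. Choose a set $S$ of size $\lfloor0.9rk\rfloor$ containing every $j$ with $\|P_Ee_j\|\ge m^{-2}$. A unit vector $u\in E$ has $\|u_{S^c}\|\le m^{-3/2}$, and so $\|u_S\|\ge1/2$. Moreover,
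\[
\|Ru_S\|=\|Ru_{S^c}\|\le kM^2\sqrt{hm}\cdot m^{-3/2}\le\frac1{6h}.
\]
Thus $S$ is bad. This shows that $U$ is spread with probability $1-o(1)$, whatever the costs are.

\paragraph{A Boolean solution exists.}
Fix a satisfying assignment $z$. Let $\mathcal U$ be the set of $u\in\{0,1\}^m$ with $u_0=1$, exactly one $1$ in each group, and $z(u)=z$. Put $\rho(u)=\sum u_{i,a}r_{i,a}$. For $u\in\mathcal U$, the vectors $\rho(u)$ and $s$ are independent and have the same law, which we call $Q$. Let $\cT$ be the set of vectors in the support of $Q$ whose entries are all within $kM$ of $kM^2/2$. Then $|\cT|\le(3kM)^h$, and Hoeffding's inequality gives $Q(\cT)\ge1-2he^{-2k}$. Define
\[
Z=\frac{\mathbf 1[s\in\cT]}{|\mathcal U|}\sum_{u\in\mathcal U}\frac{\mathbf 1[\rho(u)=s]}{Q(s)}.
\]
Then $\E Z=Q(\cT)=1-o(1)$, and
\begin{equation}\label{eq:second}
\E Z^2=\E_{u,u'\in\mathcal U}\sum_{y\in\cT}\frac{\Pr[\rho(u)=\rho(u')=y]}{Q(y)}.
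\end{equation}
Let $j$ be the number of groups in which $u$ and $u'$ agree. It is distributed as $\Bin(k,M^{-102})$. The case $j=k$ contributes at most $M^{-102k}|\cT|\le(3^{100}/M)^k=o(1)$ to \eqref{eq:second}.

For $j<k$, the inner sum is at most $\kappa_j^h$, where
\[
\kappa_j=\sum_y\frac{\Pr[Y=Y'=y]}{\Pr[Y=y]},
\]
and $Y,Y'$ are sums of $kM^2$ fair bits that have $jM^2$ bits in common. The number $\kappa_j$ is the trace of the bilinear form $(f,g)\mapsto\E f(Y)g(Y')$ on symmetric functions of $kM^2$ bits, computed in the orthonormal basis of normalized indicators. We compute it instead in the orthogonal basis of elementary symmetric polynomials in the $\pm1$ versions of the bits:
\[
\kappa_j=\sum_{i=0}^{jM^2}\binom{jM^2}{i}\Big/\binom{kM^2}{i}\le\sum_{i\ge0}(j/k)^i=\frac k{k-j}\le k^{j/(k-1)}.
\]
The last step uses the convexity of $j\mapsto\log\frac k{k-j}$ on $[0,k-1]$. Hence $\kappa_j^h\le M^{2j}$. Each value of $j$ has probability at most $(kM^{-102})^j$, so
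\[
\E Z^2\le\sum_{j\ge0}(kM^{-100})^j+o(1)=1+o(1).
\]
Therefore $\Pr[Z>0]\ge(\E Z)^2/\E Z^2=1-o(1)$. When $Z>0$, equations \eqref{eq:group}--\eqref{eq:random} have a Boolean solution with $u_0=1$.

\paragraph{Isolation.}
Condition on both events above. By Fact~\ref{fact:isolation}, with probability at least $1/2$ exactly one of these solutions has minimum cost. That cost lies in $[2mk]$, so it equals $c_0$ with probability $1/(2mk)$. In that case \eqref{eq:cost} leaves exactly one Boolean point. \qed

\subsubsection{Proof of Lemma~\ref{lem:base}}

Let $\sigma$ be the second largest singular value of $X$, and put $P=m^3$. Each equation defining $U$ has integer coefficients whose absolute values sum to at most $P$. We first show that
\begin{equation}\label{eq:rank}
\|\Pi X\|_\infty\le42P\sigma.
\end{equation}
After possibly negating $X$, the spectral decomposition gives $X=xx^\top+X'$ with $x\in U$ and $\|X'\|_\infty\le\sigma$. The constraints $X_{jj}=X_{0j}$ give
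\begin{equation}\label{eq:nearbool}
|x_j(x_j-x_0)|\le2\sigma\qquad\text{for all }j.
\end{equation}

Suppose that $x_0^2\le16P\sigma$. By \eqref{eq:nearbool}, $x_j^2\le(x_j^2+x_0^2)/2+2\sigma$, so $x_j^2\le x_0^2+4\sigma$. Then $\|X\|_\infty\le21P\sigma$, and \eqref{eq:rank} follows.

Suppose instead that $x_0^2>16P\sigma$, and put $\epsilon=4\sigma/x_0^2<1/(4P)$. By \eqref{eq:nearbool}, there is $b\in\{0,1\}^m$ with $b_0=1$ and $\|x/x_0-b\|_\infty\le\epsilon$. Since $x/x_0\in U$, the vector $b$ violates each equation of $U$ by less than $1/4$. The violations are integers, so $b\in U$, and hence $b=v$. It follows that $|x_ix_j-x_0^2v_iv_j|\le3\epsilon x_0^2=12\sigma$ for all $i,j$. So $\|\Pi X\|_\infty\le14\sigma$, which proves \eqref{eq:rank}.

If $\sigma=0$, then $\Pi X=0$ and there is nothing more to prove. Otherwise let $E\subseteq U$ be spanned by two orthogonal eigenvectors for the two largest singular values. Row $j$ of $X$ has norm at least $\sigma\|P_Ee_j\|$. Since $U$ is spread, more than $1.8k$ rows have norm at least $\sigma m^{-2}$. Each such row lies in $U$, so it has more than $0.9k$ entries of absolute value at least $\sigma m^{-4}$. By \eqref{eq:rank}, $\sigma m^{-4}\ge\tau\|\Pi X\|_\infty$. Finally, $1.62k^2\ge\frac32(k+1)^2$. \qed

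\subsubsection{Amplifying the Gap}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
We use induction on $t$. The case $t=1$ is Lemma~\ref{lem:base}. Index the entries of $T$ by pairs $(e,f)$, where $e$ refers to the first copy of $W$ and $f$ to the others. Let $\Delta=\|\Pi^{\otimes t}T\|_\infty$, and let this maximum be attained at an entry $(e^*,f^*)$. The matrix
\[
X=\big((I\otimes\Pi^{\otimes(t-1)})T\big)(\cdot,f^*)
\]
lies in $W$ and has $\|\Pi X\|_\infty=\Delta$. By Lemma~\ref{lem:base}, at least $\frac32(k+1)^2$ indices $e$ have $|X_e|\ge\tau\Delta$. For each of them, the slice $T(e,\cdot)\in W^{\otimes(t-1)}$ satisfies $\|\Pi^{\otimes(t-1)}T(e,\cdot)\|_\infty\ge\tau\Delta$. Apply the induction hypothesis to these slices and add the counts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Introduce a variable $\xi_j$ for each coordinate $j$ of $\R^m$. Because $T$ is symmetric, the rule $\cL(\xi_{j_1}\cdots\xi_{j_{2t}})=T_{j_1,\dots,j_{2t}}$ defines a linear functional on forms of degree $2t$. Because $T\in W^{\otimes t}$, the functional vanishes on all multiples of $\xi_j^2-\xi_0\xi_j$ of that degree. Put $\zeta_j=\xi_j-v_j\xi_0$. Since $v_j\in\{0,1\}$,
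\[
\xi_j^2-\xi_0\xi_j=\zeta_j^2+(2v_j-1)\,\xi_0\zeta_j.
\]
Consider a monomial of degree $2t$ in $\xi_0$ and the $\zeta$'s that contains some $\zeta_j$. By this identity, replacing a factor $\xi_0$ by $\zeta_j$ changes the value of $\cL$ at most in sign. Repeating the step removes every $\xi_0$. So on each such monomial, $|\cL|$ is at most
\[
\mu=\max_{j_1,\dots,j_{2t}}|\cL(\zeta_{j_1}\cdots\zeta_{j_{2t}})|.
\]
Now expand $\prod_a\xi_{j_a}=\prod_a(\zeta_{j_a}+v_{j_a}\xi_0)$. The term with no $\zeta$ contributes $T_0\prod_av_{j_a}$, and there are fewer than $4^t$ other terms. Hence $\|T-T_0v^{\otimes2t}\|_\infty\le4^t\mu$.

Finally, let $\pi u=u-u_0v$, so that $\mu=\|\pi^{\otimes2t}T\|_\infty$. Since $\pi v=0$, we have $(\pi\otimes\pi)\Pi=\pi\otimes\pi$. Applying $\pi$ to one index at most doubles $\|\cdot\|_\infty$. Therefore $\mu\le4^t\|\Pi^{\otimes t}T\|_\infty$.
\end{proof}

\section{Computational Limits of Outlier-Robust Regression}\label{sec:limits}

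Each reduction below runs Algorithm~\ref{alg}, tries to recover $v^*$, and checks the resulting assignment. It never accepts an unsatisfiable instance, and $\poly(k)$ repetitions make it succeed with probability $2/3$ on a satisfiable one. So it is enough to recover $v^*$ with constant probability when the conclusion of Theorem~\ref{thm:unique} holds, and we assume from now on that it does.

\paragraph{The Hard Distribution.}
Fix a constant $\delta\in(0,1)$, and let $t$ and $\eta\in(0,1)$ satisfy
\begin{equation}\label{eq:param}
\eta G\ge200\ln(2/\delta).
\end{equation}
Compute a rational vector $b\in V$ with $b_0=1$. Compute also an integer $N\times d_0$ matrix $A$, with rows $a_i$, whose columns are a basis of $\{T\in V:T_0=0\}$. Then
\[
b=A\ell^*+v^*
\]
for a unique $\ell^*$, whose bit complexity is $\poly(N)$.

Put $J=\lfloor\eta N/(100w)\rfloor$. Since $N\ge Gw$, \eqref{eq:param} gives $\eta N/(200w)\le J\le N$. Put $q=\lceil2/\delta\rceil$, and let $\nu$ be the uniform distribution on $\{-q,\dots,q\}$. Its variance $\sigma_\nu^2$ lies between $q^2/3$ and $q^2$.

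Fix any dimension $d\ge d_0$. To generate a point, draw independent uniform indices $i_1,\dots,i_J$ of rows of $A$, coefficients $g_1,\dots,g_J\sim\nu$, and a padding vector $x''\sim\nu^{d-d_0}$. Output
\[
x=(x',x''),\qquad x'=\sum_{j=1}^Jg_ja_{i_j},\qquad \tilde y=\sum_{j=1}^Jg_jb_{i_j}.
\]
Let $D$ be the law of $x$. Pad $\ell^*$ with zeros, and let the clean label be $y=\ip{\ell^*,x}$.

\begin{lemma}\label{lem:dist}
The distribution $D$ is $(N^5,\delta)$-regular, and $\Pr[\tilde y\ne y]\le\eta/100$.
\end{lemma}

\begin{proof}
The labels differ only if some $i_j$ lies in the support of $v^*$. This has probability at most $Jw/N\le\eta/100$.

For $u=(u',u'')$, write $f'=\ip{u',x'}$ and $f''=\ip{u'',x''}$. These are independent and symmetric, with variances
\begin{equation}\label{eq:var}
Q'=J\sigma_\nu^2\|Au'\|^2/N,\qquad Q''=\sigma_\nu^2\|u''\|^2.
\end{equation}
In particular, $\|u\|_D^2=Q'+Q''$ is positive definite.

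\emph{Boundedness and hypercontractivity.} We always have $f'^2\le J^2q^2\|Au'\|^2\le3N^2Q'$ and $f''^2\le3dQ''$. This gives boundedness. For each $x'$, the quadratic form $3N^2Q'-f'^2$ is nonnegative, hence a sum of squares. Multiplying by $f'^2$ and averaging shows that $3N^2Q'^2-\E f'^4$ is a sum of squares. So is
\[
3Q''^2-\E f''^4=\big(3\sigma_\nu^4-\E_\nu g^4\big)\sum_i(u''_i)^4,
\]
because $\E_\nu g^4\le q^2\sigma_\nu^2\le3\sigma_\nu^4$. Since $\E(f'+f'')^4=\E f'^4+6Q'Q''+\E f''^4$, the polynomial $3N^2\|u\|_D^4-\E\ip{u,x}^4$ is a sum of squares.

\emph{Anti-concentration.} One of $Q',Q''$ is at least $\|u\|_D^2/2$. By independence, it suffices to show that the corresponding variable falls in any open interval of radius $\|u\|_D/N^5$ with probability at most $\delta$.

For $f'$, scale $u$ so that $T=Au'$ has $\|T\|_\infty=1$. Then $\|u\|_D\le q\sqrt{2N}$. As $T_0=0$, Theorem~\ref{thm:unique} gives $Gw$ entries of $T$ of absolute value at least $N^{-4}$. The indices $i_j$ miss all of them with probability at most $e^{-JGw/N}\le\delta/2$, by \eqref{eq:param}. If some $i_j$ hits one, fix everything except $g_j$. At most one value of $g_j$ puts $f'$ in a given open interval of radius $N^{-4}/2$, and this value has probability at most $\delta/2$.

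For $f''$, scale $u$ so that $\|u''\|=1$. Then $\|u\|_D\le q\sqrt2$. Consider an open interval of radius $\delta/20$. If $\|u''\|_\infty\ge\delta/10$, the same one-coordinate argument bounds its probability by $\delta$. Otherwise, by the Berry--Esseen theorem, $f''$ is within Kolmogorov distance $\|u''\|_\infty q/\sigma_\nu\le\delta/5$ of a Gaussian of variance $\sigma_\nu^2\ge1$. The probability is then at most $\delta/10+2\delta/5$.

In both cases the radius exceeds $\|u\|_D/N^5$ when $k$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that an efficient $\eta$-robust learner works for $D$. We use it to find $v^*$ in time $\poly(N,d)$.

We can generate pairs $(x,\tilde y)$ without knowing $v^*$, and we can compute $\|\cdot\|_D$ from \eqref{eq:var}. By Lemma~\ref{lem:dist} and Markov's inequality, a set of such pairs is an $\eta$-corrupted training set with probability at least $0.99$. Only its labels are corrupted.

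Start from $\ell_0=0$ and a bound $R_0=2^{\poly(N)}$ on $\|\ell^*\|_D$, and put $R_j=2^{-j}R_0$. Suppose that we have $\ell_j$ with $\|\ell^*-\ell_j\|_D\le R_j$. Run the learner $N$ times on fresh points with labels $(\tilde y-\ip{\ell_j,x})/R_j$. Its target is $(\ell^*-\ell_j)/R_j$, which has norm at most $1$. With probability $1-e^{-\Omega(N)}$, more than half of the outputs are within $0.1$ of the target. Choose an output that is within $0.2$ of more than half of the outputs. It is within $0.3$ of the target. Round it to a vector $\hat\ell$ with $\poly(N,d)$ bits, moving it by at most $0.2$. Then $\ell_{j+1}=\ell_j+R_j\hat\ell$ is within $R_{j+1}$ of $\ell^*$.

After $\poly(N)$ rounds we have $\ell=(\ell',\ell'')$ with $\|\ell-\ell^*\|_D<1/(2\sqrt N)$. By \eqref{eq:var}, every entry of $b-A\ell'-v^*$ is smaller than $1/2$ in absolute value. So rounding $b-A\ell'$ gives $v^*$.

It remains to choose the parameters.
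\begin{enumerate}
\item Take a constant $t$ satisfying \eqref{eq:param}, and $d=\lceil N^{5/\alpha}\rceil$. Then $D$ is $(d^\alpha,\delta)$-regular and the total time is $\poly(k)$. Hence $\NP=\RP$.
\item Take $t=\lceil\sqrt k\rceil$ and $d=\lceil N^{5/\alpha}\rceil$. Then $\log d=\Theta(\sqrt k\log k)$, so $G\ge d^{2c/\log\log d}$ for some $c>0$. Thus \eqref{eq:param} holds for $\eta=d^{-c/\log\log d}$. The total time is $2^{o(k)}$, contrary to the randomized ETH.
\item Take a constant $t$ satisfying \eqref{eq:param}, and $d=2^{\lceil\sqrt k\rceil}$. Then $N^5\le\log^Cd$ for a constant $C$, and the total time is again $2^{o(k)}$.\qedhere
\end{enumerate}
\end{proof}

\paragraph{High-Breakdown Estimators.}
An estimator is \emph{regression equivariant} if adding $\ip{u,x_i}$ to each label adds $u$ to its output. It is \emph{scale equivariant} if multiplying all labels by a scalar multiplies its output by that scalar. Its \emph{breakdown point} on a data set exceeds $\eta$ if the output stays bounded over all replacements of at most $\eta n$ points. The data are in \emph{general position} if every $d$ of the $x_i$ are linearly independent. We call the estimator computable in polynomial time if any requested number of bits of its output can be found in time polynomial in that number and the input size.

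\begin{proof}[Proof of Corollary~\ref{cor:breakdown}]
Take $\delta=1/(4C)$ and a constant $t$ satisfying \eqref{eq:param}. Draw $n$ pairs $(x',\tilde y)$ with no padding, where $n$ is a large enough polynomial in $k$. By Lemma~\ref{lem:dist} and Fact~\ref{fact:vc}, with probability at least $0.98$ at most $\eta n$ labels are corrupted and no hyperplane through the origin contains more than $2\delta n$ examples.

Append $\lceil3\delta n\rceil$ coordinates to each example, independent and uniform in $[4^n]$. The new dimension $d$ satisfies $2\delta n<d\le n/C$. Any $d$ of the original examples span $\R^{d_0}$, so the determinant of the extended examples is a nonzero polynomial of degree at most $n$ in the appended entries. By the Schwartz--Zippel lemma and a union bound, the data are in general position except with probability $n2^{-n}$.

We finish with the standard exact-fit argument \cite{RL87}. Let the estimator return $\ell^*+u$, where $\ell^*$ is padded with zeros. By equivariance, it returns $\lambda u$ on the labels $\lambda(\tilde y_i-\ip{\ell^*,x_i})$, for every $\lambda$. These labels differ from the all-zero labels in at most $\eta n$ places, so $\lambda u$ stays bounded. Hence $u=0$, and the estimator reveals $v^*=b-A\ell^*$.
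\end{proof}

\paragraph{Lattices.}
The sparse vector is Boolean, so the same subspace gives hard lattices.

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
Choose a constant $t$ with $G^{1/p}>\max(\gamma,1/\beta,2)$. A basis of $\Lambda=V\cap\Z^N$ can be computed in polynomial time. The vector $v^*$ has norm $w^{1/p}$. Any $T\in\Lambda$ that is not an integer multiple of $v^*$ differs from $T_0v^*$. So it has at least $Gw$ nonzero integer entries, and norm at least $(Gw)^{1/p}$. Thus the shortest vectors are $\pm v^*$, and $\lambda_2\ge\gamma\lambda_1$.

For decoding, let $\Lambda_0=\{T\in\Lambda:T_0=0\}$, and compute a target $b\in\Lambda$ with $b_0=1$. Then $\lambda_1(\Lambda_0)\ge(Gw)^{1/p}$. The point $b-v^*\in\Lambda_0$ is at distance $w^{1/p}<\min(\beta,1/2)\,\lambda_1(\Lambda_0)$ from $b$. It is therefore the closest point, and it reveals $v^*$.
\end{proof}

\appendix
\section{Outlier-Robust Regression over $\F_2$}

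Over $\F_2$, robust regression is the decoding of a linear code, and identifiability means that the number of errors is less than half the minimum distance.

\begin{theorem}\label{thm:codes}
Fix $\beta>0$. Unless $\NP=\RP$, no randomized polynomial-time algorithm finds the nearest codeword when given a binary linear code of minimum distance $\Delta$ and a word within distance $\beta\Delta$ of the code.
\end{theorem}

\begin{proof}
By \cite{VV86}, it is NP-hard under randomized reductions to find the solution of a circuit that has exactly one. Adding a variable for each gate turns this into a system of quadratic equations over $\F_2$ with a unique solution $(v_1,\dots,v_n)$. Homogenize the system with a variable $u_0$, and put $v_0=1$. Let $W$ be the space of symmetric matrices over $\F_2$ that satisfy $X_{jj}=X_{0j}$, and that satisfy each equation when $X_{ij}$ is substituted for $u_iu_j$. A member of rank one is $uu^\top$ with $u\ne0$ and $u_j=u_0u_j$ for all $j$. So $u_0=1$, and $u=v$. With $\Pi$ as before, $\Pi X\ne0$ therefore implies that $X\in W$ has rank at least two.

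Let $C$ be a $2k\times(n+1)$ matrix such that $Cu$ has weight in $[0.95k,1.05k]$ for all $u\ne0$. A random matrix with $k=O(n)$ has this property with high probability. The support of a two-dimensional binary code has size half the sum of the weights of its three nonzero words. So if $\Pi X\ne0$, then $CXC^\top$ has at least $1.5\cdot0.95k$ nonzero rows, and weight at least $1.35k^2$. The weight of $Cvv^\top C^\top$ is at most $1.11k^2$.

Let $V$ be the space of fully symmetric tensors in $W^{\otimes t}$, and let $T\in V$ be nonzero with $T_0=0$. The identities in the proof of Lemma~\ref{lem:sym} hold over $\F_2$, and they show that $\Pi^{\otimes t}T\ne0$. Now run the induction of Lemma~\ref{lem:tensor} with the entries of $CXC^\top$ in place of those of $X$, and with ``nonzero'' in place of the lower bounds on absolute values. It shows that $C^{\otimes2t}T$ has weight at least $(1.35k^2)^t$.

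Hence the code $\{C^{\otimes2t}T:T\in V,\ T_0=0\}$ has minimum distance $\Delta\ge(1.35k^2)^t$. Compute any $b\in V$ with $b_0=1$. The word $C^{\otimes2t}b$ differs from a codeword by $(Cv)^{\otimes2t}$, whose weight is at most $1.2^{-t}\Delta$. For a constant $t$ with $1.2^{-t}<\min(\beta,1/2)$, decoding this word reveals $Cv$, and hence $v$.
\end{proof}

\end{document}
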